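\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rn}{\mathbb{R}^{n}}
\newcommand{\Rnp}{\mathbb{R}_{+}^{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Der}{\operatorname{Der}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}

\title{\bf Proper cones invariant under a permutation group\\ and a trichotomy for their Lyapunov rank}
\author{Claude}
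\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Lyapunov rank of a proper cone is the dimension of its automorphism group. Jeong and Gowda proved that a permutation invariant proper polyhedral cone in $\Rn$ either has Lyapunov rank $1$ or is isomorphic to $\Rnp$. They left open the cases of nonpolyhedral cones and of spectral cones. We show that every permutation invariant proper cone has Lyapunov rank $1$, or is isomorphic to $\Rnp$, or is isomorphic to the Lorentz cone. We then determine all permutation groups for which invariance forces this trichotomy. For $n\geq 4$, they are the doubly transitive groups, apart from the subgroups of an explicit family of affine groups and of four groups of degrees $6$, $28$, $64$, and $276$. We also find the Lyapunov rank of every proper spectral cone in every Euclidean Jordan algebra.
\end{abstract}

\section{Introduction}

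The optimality conditions of a linear program over a proper cone $K$ contain the relations $x\in K$, $s\in K^*$, $\ip{x}{s}=0$, where $K^*$ is the dual cone. Over the nonnegative orthant, the last equation splits into $n$ equations $x_is_i=0$, and many algorithms depend on this splitting. For a general cone, the number of bilinear equations available is the Lyapunov rank. One would like to know which families of cones contain members whose rank is at least the dimension of the space.

A linear map $L$ is {\it Lyapunov-like} on $K$ if $\ip{L(x)}{s}=0$ for all orthogonal pairs $x\in K$, $s\in K^*$. These maps form a vector space $\LL(K)$, and the {\it Lyapunov rank} is $\beta(K):=\dim\LL(K)$. The notion is due to Rudolf, Noyan, Papp, and Alizadeh \cite{rudolf}. We study it for cones $Q\subseteq\Rn$ that are invariant under permutations of the coordinates, and for the {\it spectral cones} $\lambda^{-1}(Q)$, where $\lambda$ is the eigenvalue map of a Euclidean Jordan algebra $V$ of rank $n$. The earlier results closest to ours are the following.

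\begin{itemize}
\item[(1)] Gowda and Tao \cite{gowda-tao} identified $\LL(K)$ with the Lie algebra of the automorphism group $\Aut(K)$. They showed that irreducible proper polyhedral cones have rank $1$, and they computed the ranks of the symmetric cones. The orthant $\Rnp$ has rank $n$ and the Lorentz cone in $\Rn$ has rank $(n^2-n+2)/2$.
\item[(2)] Orlitzky \cite{orlitzky} proved that no proper cone in $\Rn$ has larger rank than the Lorentz cone.
\item[(3)] Jeong and Gowda \cite[Theorem 4.1 and Proposition 5.1]{jeong-gowda} proved that a permutation invariant proper {\it polyhedral} cone $Q$ has rank $1$ or is isomorphic to $\Rnp$. In the second case, $\lambda^{-1}(Q)$ is isomorphic to the symmetric cone $V_+$.
\item[(4)] Ito and Louren\c{c}o \cite{ito-lourenco} determined the automorphisms and the ranks of the derivative relaxations of the orthant and of the semidefinite cone. These are particular permutation invariant cones and spectral cones.
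\end{itemize}

Two problems are left open in \cite{jeong-gowda}. The first is to describe the rank of a permutation invariant proper cone that need not be polyhedral. The second asks what becomes of the statement on $\lambda^{-1}(Q)$ when $\beta(Q)=1$.

We solve both problems, and we find exactly how much symmetry is needed in the first. For $n\geq3$, a permutation invariant proper cone $Q$ satisfies
\[
\beta(Q)\in\Big\{1,\ n,\ \frac{n^2-n+2}{2}\Big\},
\]
and the last two values occur only for copies of the orthant and of the Lorentz cone. Our main result, Theorem \ref{main}, lists all permutation groups whose invariant proper cones obey this trichotomy. Every triply transitive group qualifies. So does every doubly transitive group whose degree is neither a prime power nor one of $6$, $28$, $276$. For polyhedral cones, the dichotomy in Item (3) holds for all doubly transitive groups. Finally, when $\beta(Q)=1$, we show that the Lyapunov-like maps on $\lambda^{-1}(Q)$ are spanned by the identity and the derivations of $V$. Such a cone is never homogeneous. Nevertheless, its rank is at least $\dim V$ in the algebras of complex, quaternion, and octonion Hermitian matrices.

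The complete list of groups rests on the classification of doubly transitive groups, and hence on that of the finite simple groups. The results on permutation invariant cones, triply transitive groups, polyhedral cones, and spectral cones do not. Proposition \ref{simple} follows the standard reduction to irreducible simple subgroups, which goes back to Dynkin \cite{dynkin}. Zhu \cite{zhu} has used a comparison of doubly transitive degrees with minimal projective degrees in the study of equiangular lines, and our four isolated exceptions come from known systems of such lines \cite{taylor,zhu}.

\section{Preliminaries}

A {\it proper cone} is a closed convex cone that has interior points and contains no line. Two cones are {\it isomorphic} if an invertible linear map carries one onto the other; they then have the same Lyapunov rank. For $n\leq 2$, every proper cone in $\Rn$ is isomorphic to $\Rnp$, so Item (3) applies. We therefore assume throughout that $n\geq 3$.

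Let $\Sigma_n$ be the group of $n\times n$ permutation matrices, $\one$ the vector of ones, and $\tr(x):=\ip{x}{\one}$. We put
\[
W:=\one^{\perp},\qquad m:=\dim W=n-1,
\]
and regard $O(W)$ as the group of orthogonal maps of $\Rn$ that fix $\one$. Thus $\Sigma_n\subseteq O(W)$. A cone $Q$ is {\it circular} if $Q$ or $-Q$ equals
\begin{equation}\label{circular}
\Big\{x:\ \tr(x)\geq\gamma\,\big\|x-\tfrac{1}{n}\tr(x)\one\big\|\Big\}
\end{equation}
for some $\gamma>0$. Circular cones are permutation invariant and isomorphic to the Lorentz cone.

A group $G\subseteq\Sigma_n$ is {\it $t$-transitive} if it is transitive on ordered $t$-tuples of distinct indices. We recall that $G$ is $2$-transitive if and only if $W$ is absolutely irreducible, that is, the complexification $W_\C$ is an irreducible $G$-module. In that case, $\R\one$ and $W$ are the only proper nonzero $G$-invariant subspaces of $\Rn$.

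We call $G$ {\it rigid} if every infinite closed subgroup of $O(W)$ containing $G$ is transitive on the unit sphere of $W$. A permutation group that contains a rigid group is rigid.

We now state the classification results that will be used. Permutation groups are considered up to conjugacy in $\Sigma_n$, and $A\Gamma L_a(q)$ denotes the group of affine semilinear maps of $\F_q^a$.

\begin{proposition}[see {\cite[Sections 7.3 and 7.4]{cameron}}, {\cite[Appendix 1]{liebeck}}]\label{list}
A $2$-transitive group $G$ of degree $n\geq4$ is of one of the following two types.
\begin{itemize}
\item[(a)] $G=\F_p^a\rtimes G_0$, with $p$ prime and $G_0\subseteq GL_a(p)$. If $p=2$, then either $G\subseteq A\Gamma L_b(q)$ with $q>2$ and $q^b=n$, or $G_0$ is one of
\[
SL_a(2),\qquad Sp_a(2)\ (a\geq4\text{ even}),\qquad A_6=Sp_4(2)',\ A_7\ (a=4),\qquad G_2(2)',\ G_2(2)\ (a=6).
\]
\item[(b)] $S\subseteq G\subseteq\Aut(S)$, where $S$ is nonabelian simple and one of the following holds:
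\begin{itemize}
\item[(b1)] $S$ is $3$-transitive (it is $A_n$, a Mathieu group, or $PSL_2(q)$ with $q$ even);
\item[(b2)] $S=PSL_2(p)$, where $p\geq5$ is prime and $n=p+1$;
\item[(b3)] $n=28$, $S$ is $PSL_2(8)$, $PSU_3(3)$, or $Sp_6(2)$, and $G\subseteq Sp_6(2)$;
\item[(b4)] $n=276$ and $G=Co_3$;
\item[(b5)] $n=15$ and $S=PSL_4(2)$, which contains the $2$-transitive group $A_7$;
\item[(b6)] $S$ is one of the $2$-transitive groups in Table \ref{table}.
\end{itemize}
\end{itemize}
\end{proposition}

In Table \ref{table}, $d$ is a lower bound for the degree of a nontrivial complex projective representation of $S$, and $\mu$ is the least index of a proper subgroup of $S$. For the infinite families, $d$ is taken from \cite{landazuri-seitz} and $\mu$ from \cite[Table 4]{gmps}. For $Sz(8)$ and the individual groups, see \cite{atlas}. We refer to the six rows above the middle rule as the {\it upper rows}.

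\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
$S$ & $m=n-1$ & $d$ & $\mu$\\
\hline
$PSL_2(q)$, $q\geq25$ odd & $q$ & $(q-1)/2$ & $n$\\
$PSL_a(q)$, $a\geq3$ & $q+\cdots+q^{a-1}$ & $q^{a-1}-1$ & $n$\\
$PSU_3(q)$, $q\geq4$; ${}^2G_2(q)$, $q\geq27$ & $q^3$ & $q^2-q$ & $n$ ($50$ if $q=5$)\\
$Sz(q)$, $q\geq8$ & $q^2$ & $(q-1)\sqrt{q/2}$ & $n$\\
$Sp_{2a}(2)$, $a\geq4$ & $2^{a-1}(2^a\pm1)-1$ & $2^{a-2}(2^{a-1}-1)$ & $2^{a-1}(2^a-1)$\\
$HS$ & $175$ & $22$ & $100$\\
\hline
$PSL_3(2)$ & $6$ & $3$ & $7$\\
$PSL_2(9)$ & $9$ & $3$ & $6$\\
$PSL_2(11)$ & $10$ & $5$ & $11$\\
$A_7$ & $14$ & $4$ & $7$\\
$PSL_3(4)$ & $20$ & $6$ & $21$\\
$Sp_6(2)$ & $35$ & $7$ & $28$\\
\hline
\end{tabular}
\caption{Simple $2$-transitive groups. In the second row, $(a,q)\neq(3,2),(3,4),(4,2)$.}\label{table}
\end{table}

\begin{proposition}\label{lie}
Let $\s$ be a proper semisimple subalgebra of $\mathfrak{so}_m(\C)$ that is irreducible on $\C^m$.
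\begin{itemize}
\item[(a)] {\rm (Gabber; see \cite[Theorem 1.6]{katz}.)} If $m$ is prime, then $\s\cong\mathfrak{sl}_2$, or $m=7$ and $\s$ has type $G_2$.
\item[(b)] {\rm (The orthogonal entries of the table in \cite{ave}.)} If $\s$ is simple and $\dim\s>m$, then $(\s,m)$ is one of $(G_2,7)$, $(\mathfrak{so}_7,8)$, $(\mathfrak{so}_9,16)$, $(F_4,26)$, or $\big(\mathfrak{sp}_k,\binom k2-1\big)$ with $k\geq6$ even.
\end{itemize}
\end{proposition}

We also use the dimensions of some small irreducible modules \cite{mckay-patera}. For the exceptional simple Lie algebras, the three smallest dimensions greater than $1$ are
\begin{equation}\label{small}
\begin{gathered}
G_2:\ 7,14,27;\qquad F_4:\ 26,52,273;\qquad E_6:\ 27,78,351;\\
E_7:\ 56,133,912;\qquad E_8:\ 248,3875,27000.
\end{gathered}
\end{equation}
In each case the middle number is the dimension of the algebra.

\section{A characterization of rigid permutation groups}

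In this section we determine the rigid groups. In the proofs of the three propositions below, $H$ is an infinite closed subgroup of $O(W)$ containing the given permutation group, $H^0$ is its identity component, and $\h\neq0$ is its Lie algebra. We use the following observation:
\begin{equation}\label{open}
\text{if } \h v=W\cap v^\perp \text{ for some } 0\neq v\in W,\text{ then $H$ is transitive on the unit sphere of } W.
\end{equation}
Indeed, the orbit of $v$ is then open and closed in a connected sphere.

\begin{proposition}\label{triple}
A group $G\subseteq\Sigma_n$ is rigid in each of the following cases:
\begin{itemize}
\item[(a)] $G$ is $3$-transitive;
\item[(b)] $G$ is $2$-transitive and $m$ is an odd prime other than $5$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $v_i$ be the orthogonal projection of the $i$th coordinate vector onto $W$. The $v_i$ span $W$, so $\h v_i\neq0$ for some $i$. This is a subspace of
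\[
W\cap v_i^\perp=\{x:\ x_i=0,\ \tr(x)=0\},
\]
and it is invariant under the stabilizer of $i$ in $G$. That stabilizer is $2$-transitive on the other indices, so it is irreducible on $W\cap v_i^\perp$. Now \eqref{open} applies.

(b) By Clifford's theorem, $W$ is a direct sum of irreducible $H^0$-modules of equal dimension. This dimension exceeds $1$, since $H^0$ is compact, connected, and nontrivial. Hence $H^0$ is irreducible on $W$. It is absolutely irreducible because $m$ is odd. The center of $\h$ then consists of skew-symmetric scalar maps, so $\h$ is semisimple.

The groups $SO(m)$ and $G_2\subseteq SO(7)$ are transitive on their spheres. By Proposition \ref{lie}(a), we may therefore suppose that $\h\cong\mathfrak{so}(3)$. A permutation that centralizes $\h$ is scalar on $W$, and so is the identity. Thus $G$ embeds in $\Aut(\h)\cong SO(3)$. Irreducible characters of finite subgroups of $SO(3)$ have degree at most $5$. It follows that $m=3$ and $H^0=SO(W)$.
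\end{proof}

\begin{proposition}\label{symplectic}
For even $a\geq4$, the group $\F_2^a\rtimes G_0$ with $G_0=Sp_a(2)'$ is rigid.
\end{proposition}

\begin{proof}
Let $X=\F_2^a$, with symplectic form $\omega$. Call $(u,c)$ a {\it hyperbolic pair} if $\omega(u,c)=1$. The group $G_0$ has three orbits on ordered pairs of nonzero vectors, and the hyperbolic pairs form one of them. The stabilizer of a hyperbolic pair $(u,c)$ is transitive on the nonzero vectors of $\{u,c\}^\perp$. For $a\geq6$, we have $G_0=Sp_a(2)$, and these facts follow from Witt's theorem. For $a=4$, identify the nonzero vectors with the $2$-subsets of a set of six points, with $\omega$ the parity of the intersection. The facts then follow from the $4$-transitivity of $G_0=A_6$.

View $\Rn$ as the space of functions on $X$. The functions $\chi_z(x):=(-1)^{\omega(z,x)}$, $z\in X$, are orthogonal and of equal length, and those with $z\neq0$ span $W$. They are permuted by $G_0$, and translation by $x$ multiplies $\chi_z$ by $(-1)^{\omega(z,x)}$. Decomposing $\h$ under the translations gives $\h=\bigoplus_{c\in X}\h_c$, where each $L\in\h_c$ has the form
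\[
L\chi_z=\phi(z)\chi_{z+c}\qquad(z\in X).
\]
We call $\phi$ the {\it symbol} of $L$. Since $L$ is skew-symmetric and kills $\chi_0=\one$,
\begin{equation}\label{skew}
\phi(z+c)=-\phi(z),\qquad\phi(0)=0.
\end{equation}

Put $v=\sum_{z\neq0}\chi_z$, so that $Lv=-\sum_z\phi(z)\chi_z$. Taking coefficients identifies $W\cap v^\perp$ with
\[
Z:=\Big\{\phi:X\to\R:\ \phi(0)=0,\ \sum_z\phi(z)=0\Big\}.
\]
As $G_0$ has three orbits on pairs of nonzero vectors, its commutant on $Z$ has dimension $2$. The Fourier transform
\[
(F\phi)(u):=2^{-a/2}\sum_z(-1)^{\omega(u,z)}\phi(z)
\]
is an involution in this commutant. It is not scalar on $Z$, since its trace there is $2^{a/2}$, whereas $\dim Z=2^a-2$. Its two eigenspaces are therefore the only proper nonzero $G_0$-submodules of $Z$.

Suppose that $H$ is not transitive on the sphere. By \eqref{open}, the nonzero $G_0$-module $\h v$ is one of these eigenspaces. So there is a single sign $\epsilon$ such that $F\phi=\epsilon\phi$ for all symbols $\phi$. Replacing $z$ by $z+c$ in the Fourier sum and using \eqref{skew}, we see that the symbol of an element of $\h_c$ satisfies
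\begin{equation}\label{support}
\phi(u)=0\quad\text{whenever }\omega(u,c)=0.
\end{equation}
Set $\tau:=\epsilon\,2^{a/2-1}$ and $\eta:=1/(\tau+1)$. Since $|\tau|\geq2$, we have $\eta\notin\{0,1\}$.

\medskip
\noindent{\it Claim:} Let $(u,c)$ be a hyperbolic pair, $M$ its stabilizer in $G_0$, and $P=\{u,c\}^\perp$. Then $\h_c$ has an $M$-invariant element whose symbol satisfies $\phi(u)=1$. Every such element has $\phi(u+w)=\eta$ for $0\neq w\in P$.
\medskip

Some symbol is nonzero. By \eqref{support} and transitivity on hyperbolic pairs, $\h_c$ has an element with $\phi(u)=1$. Averaging it over $M$ proves existence. For any element as in the claim, $\phi(u+w)$ has a constant value $\eta'$ on $P\setminus\{0\}$. By \eqref{skew},
\[
\epsilon=(F\phi)(u)=2^{1-a/2}\sum_{w\in P}\phi(u+w)=2^{1-a/2}\big(1+(\tau^2-1)\eta'\big).
\]
Thus $\tau=1+(\tau^2-1)\eta'$, and so $\eta'=\eta$. This proves the claim.

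Fix a hyperbolic pair $(u,c)$. The pairs $(c,u)$ and $(u,u+c)$ are also hyperbolic, with the same $M$ and $P$. Choose $M$-invariant elements $L\in\h_c$ and $L'\in\h_u$ whose symbols $\phi$ and $\psi$ satisfy $\phi(u)=\psi(c)=1$. Then $[L,L']$ is an $M$-invariant element of $\h_{u+c}$, with symbol
\[
\theta(z)=\psi(z)\phi(z+u)-\phi(z)\psi(z+c).
\]
For $w\in P$, we have $\psi(u+w)=0$ by \eqref{support}, and $\psi(u+w+c)=-\psi(c+w)$ by \eqref{skew}. Therefore
\[
\theta(u+w)=\phi(u+w)\psi(c+w).
\]
This equals $1$ for $w=0$ and $\eta^2$ otherwise. The claim for the pair $(u,u+c)$ now gives $\eta^2=\eta$, a contradiction.
\end{proof}

\begin{proposition}\label{simple}
Every group $S$ in Table \ref{table} is rigid.
\end{proposition}

\begin{proof}
We first record three numerical facts about the upper rows:
\begin{itemize}
\item[(i)] $\binom d2>m+1$;
\item[(ii)] $d^2>4m$ whenever $m\geq273$;
\item[(iii)] $m\notin\{7,8,14,16,26,52,78,133,248,3875\}$.
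\end{itemize}
For (i) and (ii), note that $d\geq8$ and $m\leq2d+1$ in rows 1 and 2, while $d\geq28$ and $m\leq5d$ in row 5. In rows 3 and 4, the ratio $d^2/m$ is $(q-1)^2/q$ and $(q-1)^2/(2q)$, respectively. It exceeds $4$ when $m\geq273$. It exceeds $3$, which gives (i), except for $PSU_3(4)$, where (i) reads $66>65$.

For (iii), in rows 1, 3, and 4 the number $m$ is a prime power not less than $25$. In row 2, $q$ is the full power of a prime in $m$, and $q^2<m$. Trying these $q$ for the listed numbers leaves only $14=2+4+8$, which was excluded. In row 5, $m$ is one of $119$, $135$, $495$, $527$, $2015$, $2079$, or it exceeds $8000$. All three facts are immediate for $HS$.

\medskip
\noindent{\it Claim 1:} The algebra $\h$ is semisimple, $W_\C$ is an isotypic $\h$-module, and $S$ normalizes each simple ideal of $\h$.
\medskip

The group $S$ permutes the $H^0$-isotypic components of the real space $W$ transitively. Each has dimension at least $2$, so their number $t$ is a proper divisor of $m$. If $t>1$, then $t\geq\mu$, and the table allows only $S=A_7$ and $t=7$. In that case $W$ is induced from a real $2$-dimensional representation of $A_6$. Such a representation is trivial, so $W$ would contain a nonzero $S$-fixed vector. Hence $t=1$.

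It follows that $W_\C$ has at most two isotypic components. They are permuted transitively by $S$, which has no subgroup of index $2$. So $W_\C$ is isotypic. The center of $\h$ then acts by scalars, and hence is zero. An irreducible constituent of $W_\C$ is a faithful $\h$-module, so $\h$ has at most $\log_2m$ simple ideals. As $\log_2m<\mu$, each is normalized by $S$. This proves Claim 1.

Fix a simple ideal $\s$ of $\h$. Let $N\subseteq H^0$ be the corresponding connected group, and let $k$ be the least dimension of a nontrivial complex $\s$-module. By Schur's lemma, $S$ does not centralize $\s$. The outer automorphism group of $\s$ is solvable, so $S$ embeds in the group of inner automorphisms of $\s$. The latter acts faithfully on the projective space of any nontrivial irreducible module. Therefore
\begin{equation}\label{kd}
k\geq d.
\end{equation}

\noindent{\it Claim 2:} The $\s$-module $W_\C$ is irreducible, and $S\subseteq N$.
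\medskip

By Claim 1, we can write $W_\C=U\otimes U'$, where $U$ is an irreducible self-dual $\s$-module and $\s$ acts trivially on $U'$. Each $\sigma\in S$ is the product of an element of $N$ and a map commuting with $\s$. It therefore has the form $A_\sigma\otimes B_\sigma$, and $\sigma\mapsto B_\sigma$ is an irreducible projective representation of $S$. If $\dim U'>1$, then $m\geq d^2$. In the table this happens only for $PSL_2(9)$, where it forces $\dim U=3$. Self-duality then gives $\s\cong\mathfrak{so}(3)$, so $k=2$, contrary to \eqref{kd}. Thus $W_\C=U$. By Schur's lemma, $S\subseteq\{\pm I_W\}N$, and since $S$ is perfect, $S\subseteq N$. This proves Claim 2.

We finish by showing that $\s=\mathfrak{so}(W)$. Suppose not. No row has $m\in\{7,8,16,26\}$, so Proposition \ref{lie}(b) gives
\begin{equation}\label{alt}
\dim\s\leq m,\qquad\text{or}\qquad\s_\C\cong\mathfrak{sp}_k,\quad k\geq6,\quad m=\tbinom k2-1.
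\end{equation}

\textbf{Case 1.} Let $S$ be in an upper row. If $\s$ is classical, then $\dim\s\geq\binom k2$. So \eqref{kd} and \eqref{alt} give $\binom d2\leq m+1$, contrary to (i). If $\s$ is exceptional, then by \eqref{alt} and (iii), $m$ is at least the third number listed for $\s$ in \eqref{small}. For $G_2$, we get $d\leq7$ and $m\geq27$, again contrary to (i). For the other four types, we get $m\geq273$ and $d^2\leq k^2\leq4m$, contrary to (ii).

In the lower rows, $m\leq35$ and $k\geq3$. The simple algebras with $\dim\s\leq35$ and $k\geq3$ are these:
\[
\begin{array}{c|ccccccccc}
\text{type}&A_2&B_2&G_2&A_3&B_3&C_3&A_4&D_4&A_5\\ \hline
\dim\s&8&10&14&15&21&21&24&28&35\\
k&3&4&7&4&7&6&5&8&6
\end{array}
\]
The second alternative in \eqref{alt} can occur only for $m=14$ and type $C_3$.

\textbf{Case 2.} Let $m\in\{6,9,10,20\}$. Conditions \eqref{kd} and \eqref{alt} leave only type $A_2$ with $m=9$ and type $G_2$ with $m=20$. Neither algebra has an irreducible module of the required dimension.

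\textbf{Case 3.} Let $m=14$, so that $S$ is the alternating group $A_7$. Then $\s$ has type $B_2$, $C_3$, or $G_2$. The nontrivial irreducible representations of the double cover $2.A_7$ of degree at most $7$ are two of degree $4$, which are not self-dual, and an orthogonal one of degree $6$. Only the last factors through $A_7$ \cite{atlas}.

Type $B_2$ would embed $A_7$ in $SO(5)$, and type $C_3$ would give a nontrivial symplectic representation of $2.A_7$ of degree $6$. Both are impossible. Type $G_2$ would embed $A_7$ in $G_2\subseteq SO(7)$, where it must fix a unit vector. The stabilizer of a unit vector in $G_2$ is $SU(3)$, and this contradicts $d=4$.

\textbf{Case 4.} Let $m=35$, so that $S=Sp_6(2)$. Then $\s$ has type $G_2$, $B_3$, or $D_4$. The first has no irreducible module of dimension $35$. For the other two, every such module is the traceless symmetric square of a real $8$-dimensional module. By Claim 2, we may therefore identify $\R^{36}$ with the space of symmetric $8\times8$ matrices, in such a way that each $\sigma\in S$ acts as $Y\mapsto RYR^{\mathsf T}$ for some $R\in O(8)$. If $\sigma$ is an involution, then $R^2=\pm I$, the trace of $R$ is an integer, and
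\begin{equation}\label{trace}
\tr\sigma=\tfrac12\big((\tr R)^2\pm8\big).
\end{equation}

The $36$ points permuted by $S$ are the quadratic forms of plus type on $\F_2^6$ that polarize to the symplectic form. The transvection along a nonzero vector $z$ fixes a form $f$ exactly when $f(z)=1$. Each form takes the value $1$ at $28$ of the $63$ nonzero vectors. So a transvection fixes $36\cdot28/63=16$ points. Now \eqref{trace} gives $(\tr R)^2\in\{24,40\}$, a contradiction.
\end{proof}

\begin{theorem}\label{groups}
Let $n\geq4$. A group $G\subseteq\Sigma_n$ is rigid if and only if it is $2$-transitive and is contained in none of the following $2$-transitive groups:
\begin{itemize}
\item[(E1)] $A\Gamma L_a(q)$, where $n=q^a$ and $q-1$ has a divisor $r$ with $1<r<n-1$;
\item[(E2)] $PSL_2(5)$, $Sp_6(2)$, $\F_2^6\rtimes G_2(2)$, and $Co_3$, of degrees $6$, $28$, $64$, and $276$, respectively.
\end{itemize}
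\end{theorem}

\begin{proof}
Suppose that $G$ is $2$-transitive and lies in none of these groups. We go through Proposition \ref{list}.

Let $G$ be of type (a). If $p$ were odd, then (E1) would apply with $q=p$ and $r=2$. So $p=2$. If $G\subseteq A\Gamma L_b(q)$ with $q>2$, then avoiding (E1) forces $b=1$ and $m=q-1$ to be prime. As $m\neq5$, Proposition \ref{triple}(b) applies. If $G_0$ is $SL_a(2)$ or $A_7$, then $G$ is $3$-transitive, and Proposition \ref{triple}(a) applies. If $G_0$ is $Sp_a(2)$ or $A_6$, then Proposition \ref{symplectic} applies. The last two possibilities for $G_0$ are excluded by (E2).

Let $G$ be of type (b). Cases (b1) and (b2) follow from Proposition \ref{triple}. Here, when $p=5$, the exclusion (E2) leaves only the $3$-transitive group $PGL_2(5)$. Cases (b3) and (b4) are excluded by (E2), and cases (b5) and (b6) follow from Proposition \ref{simple}. Thus $G$ is rigid.

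For the converse, we exhibit in each remaining case an infinite closed group $H$, with $G\subseteq H\subseteq O(W)$, that is not transitive on the sphere.

\textbf{Case 1.} Let $G$ fail to be $2$-transitive. If $W$ is an orthogonal sum of nonzero invariant subspaces $W_1$ and $W_2$, take $H=O(W_1)\times O(W_2)$. This group is infinite because $m\geq3$. Otherwise $W$ is irreducible but not absolutely irreducible. Then $G$ commutes with a skew-symmetric map $J$ on $W$ satisfying $J^2=-I$. The compact group $H=G\exp(\R J)$ has dimension $1$, while the sphere has dimension at least $2$.

\textbf{Case 2.} Let $G$ lie in a group of type (E1). If $q$ is odd, we may take $r=2$. The subgroup of order $r$ in $\F_q^*$ is normal in $\Gamma L_a(q)$, and it acts freely on the nontrivial additive characters of $\F_q^a$. Each of its orbits is closed under complex conjugation: for even $q$ the characters are real, and for odd $q$ the orbits are the pairs $\{\chi,\overline\chi\}$. So the real functions in the span of an orbit form an $r$-dimensional subspace of $W$. These $m/r\geq2$ subspaces give an orthogonal decomposition of $W$, and $A\Gamma L_a(q)$ permutes them. Let $H$ be the group of all elements of $O(W)$ that permute them.

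\textbf{Case 3.} Let $G$ lie in a group of type (E2). The groups $PSL_2(5)$, $Sp_6(2)$, and $Co_3$ are induced by orthogonal symmetries of systems of $6$, $28$, and $276$ equiangular lines in $\R^3$, $\R^7$, and $\R^{23}$; see \cite{taylor} or \cite[Proposition 2.7]{iverson-mixon}.

The unitary symmetries of the $64$ Hoggar lines in $\C^8$ induce $\F_2^6\rtimes G_2(2)'$, where $G_2(2)'\cong PSU_3(3)$. Up to unitary equivalence, this is the only $2$-transitive system of $64$ equiangular lines in $\C^8$ \cite[Section 3]{zhu}. It is therefore unitarily equivalent to its complex conjugate, and so it has an antiunitary symmetry.

In all four cases, the Gram matrix of the orthogonal projections $\Pi_1,\ldots,\Pi_n$ onto the lines is $(1-\alpha)I+\alpha\one\one^{\mathsf T}$ with $0\leq\alpha<1$. By counting dimensions, $x\mapsto\sum x_i\Pi_i$ is an isomorphism from $\Rn$ onto the space of real symmetric, or complex Hermitian, matrices. In particular, the antiunitary symmetries of the Hoggar lines induce new permutations. They double the point stabilizer, which becomes the normalizer $G_2(2)$ of $G_2(2)'$ in $GL_6(2)$.

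The isomorphism takes $\one$ to a multiple of the identity matrix, since the symmetry group fixes only a one-dimensional subspace. It takes $W$ onto the traceless matrices and multiplies lengths in $W$ by a constant. Let $H$ be the group induced by conjugation with all orthogonal maps, or with all unitary and antiunitary maps. This group is infinite and preserves eigenvalues. As the matrices have order at least $3$, it is not transitive on the sphere.
\end{proof}

\section{Lyapunov rank of a proper cone invariant under a permutation group}

The link between cones and rigid groups is the stabilizer of $\one$. In part (b) below, we turn a Lie algebra of automorphisms into an algebra structure on the ambient space. This device comes from Vinberg's theory of homogeneous cones \cite{vinberg}.

\begin{proposition}\label{stabilizer}
Let $Q$ be a proper cone in $\Rn$ that is invariant under a $2$-transitive group $G$, and let $H:=\{A\in\Aut(Q):A\one=\one\}$. Then $H$ is a closed subgroup of $O(W)$. Moreover:
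\begin{itemize}
\item[(a)] if $H$ is transitive on the unit sphere of $W$, then $Q$ is circular;
\item[(b)] if $H$ is finite, then $\beta(Q)=1$ or $Q$ is isomorphic to $\Rnp$.
\end{itemize}
\end{proposition}

\begin{proof}
The average of a vector $x$ over $G$ is $\frac1n\tr(x)\one$. Applying this to an interior point, and replacing $Q$ by $-Q$ if necessary, we may assume that $\one$ is an interior point of $Q$. Since $Q$ is pointed, averaging also shows that $\tr(x)>0$ for $0\neq x\in Q$. Hence
\begin{equation}\label{base}
Q=\cone(\one+D),
\end{equation}
where $D$ is a compact convex neighborhood of $0$ in $W$.

The group $H$ preserves the compact neighborhood $(Q-\one)\cap(\one-Q)$ of the origin. So it is compact and preserves some inner product. The orthogonal complement of $\one$ for this inner product is $G$-invariant, and hence equals $W$. By irreducibility, the inner product is a multiple of the standard one on $W$. Thus $H\subseteq O(W)$, and $H$ preserves $D$. Under the hypothesis of (a), $D$ is a ball centered at $0$, so $Q$ is circular.

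For (b), suppose that $H$ is finite and $\beta(Q)>1$. Let $\g=\LL(Q)$ be the Lie algebra of $\Aut(Q)$, on which $G$ acts by conjugation. The map
\begin{equation}\label{evaluation}
\g\to\Rn,\qquad L\mapsto L\one,
\end{equation}
is $G$-equivariant, and its kernel is the Lie algebra of $H$, which is zero. Its image is an invariant subspace that strictly contains $\R\one$. So the map is bijective. It carries the subalgebra $\g_0$ of traceless elements onto an invariant complement of $\R\one$, that is, onto $W$. Thus $\g_0$ is an irreducible $G$-module. Its radical and its derived algebra are $G$-invariant, so $\g_0$ is semisimple or abelian.

Suppose that $\g_0$ is semisimple. Its Killing form is nondegenerate and $G$-invariant, so it is definite by irreducibility. Each $\operatorname{ad}L$ is skew for this form, so the form is negative definite. By Weyl's theorem, the connected subgroup $N\subseteq\Aut(Q)$ with Lie algebra $\g_0$ is compact. The average of $A\one$ over $A\in N$ is an interior point of $Q$ fixed by $N$. It is also fixed by $G$, because $G$ normalizes $N$ and fixes $\one$. So it is a nonzero multiple of $\one$. Then $\g_0\one=0$, a contradiction.

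Hence $\g$ is abelian. Let $T$ be any matrix commuting with $\g$, and choose $L\in\g$ with $L\one=T\one$. Then $T-L$ vanishes on $\g\one=\Rn$, so $T\in\g$. In particular, $\g$ is a commutative associative algebra of dimension $n$. If $0\neq L\in\g$ and $L^2=0$, then $Q$ contains the line $\exp(tL)\one=\one+tL\one$, $t\in\R$, which is impossible. Thus $\g$ has no nonzero nilpotent elements, and it is a product of copies of $\R$ and $\C$.

Let $P$ be the identity element of one factor. Since $P=\lim_{t\to\infty}\exp(t(P-I))$, we have $P(Q)\subseteq Q$. If the factor were $\C$, then $I-2P\in\exp(\g)$, and $Q$ would contain both $P\one$ and $-P\one$. This is impossible, as $P\one\neq0$ by the injectivity of \eqref{evaluation}. So there are $n$ real factors. Their identity elements $P_1,\ldots,P_n$ are projections of rank one with sum $I$. Therefore $Q=P_1(Q)\oplus\cdots\oplus P_n(Q)$ is a direct sum of $n$ rays.
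\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $n\geq4$, and let $G$ be any subgroup of $\Sigma_n$. The following are equivalent.
\begin{itemize}
\item[(a)] Every $G$-invariant proper cone in $\Rn$ has Lyapunov rank $1$, or is isomorphic to $\Rnp$, or is isomorphic to the Lorentz cone.
\item[(b)] $G$ is rigid.
\item[(c)] $G$ is $2$-transitive and is contained in none of the groups {\rm(E1)} and {\rm(E2)} of Theorem \ref{groups}.
\end{itemize}
When these conditions hold, the $G$-invariant copies of the Lorentz cone are exactly the circular cones.
\end{theorem}

\begin{proof}
The equivalence of (b) and (c) is Theorem \ref{groups}. Assume that they hold, and let $Q$ be a $G$-invariant proper cone. The group $H$ of Proposition \ref{stabilizer} contains $G$, so it is finite or transitive on the sphere. That proposition gives (a) and the final statement.

Now suppose that $G$ is not rigid. Choose an infinite closed group $H$, with $G\subseteq H\subseteq O(W)$, that is not transitive on the sphere. Let $B$ be the closed unit ball of $W$, and let $w\in W$ be a unit vector. The only unit vectors in $\conv(Hw)$ are those of $Hw$, so $\conv(Hw)$ is a proper closed subset of $B$. Choose $0<\rho<1$ with $\rho B\not\subseteq\conv(Hw)$, and put
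\[
D:=\conv(Hw\cup\rho B),\qquad Q:=\cone(\one+D).
\]
Then $Q$ is an $H$-invariant proper cone, and $\beta(Q)\geq1+\dim H>1$. It is not isomorphic to $\Rnp$, because only finitely many automorphisms of $\Rnp$ fix a given interior point.

Every extreme point of $D$ has length $1$ or $\rho$. Both lengths occur, since $w$ is extreme and $D\neq\conv(Hw)$. So the set of extreme rays of $Q$ is disconnected, and $Q$ is not isomorphic to the Lorentz cone. Thus (a) fails.
\end{proof}

The first corollary solves the first problem of \cite{jeong-gowda}.

\begin{corollary}\label{trichotomy}
Let $Q$ be a proper cone in $\Rn$, $n\geq3$, that is invariant under $\Sigma_n$, or under any $3$-transitive group. Then exactly one of the following holds:
\begin{itemize}
\item[(a)] $\beta(Q)=1$;
\item[(b)] $Q$ is isomorphic to $\Rnp$, and $\beta(Q)=n$;
\item[(c)] $Q$ is circular, and $\beta(Q)=(n^2-n+2)/2$.
\end{itemize}
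\end{corollary}

\begin{proof}
Combine Propositions \ref{triple}(a) and \ref{stabilizer}. The three values are distinct for $n\geq3$.
\end{proof}

\begin{corollary}
A proper polyhedral cone in $\Rn$ that is invariant under a $2$-transitive group has Lyapunov rank $1$ or is isomorphic to $\Rnp$.
\end{corollary}

\begin{proof}
The set $D$ in \eqref{base} is a polytope, so the group $H$ in Proposition \ref{stabilizer} is finite.
\end{proof}

\begin{corollary}
Let $n\geq4$. Statement (a) of Theorem \ref{main} fails for some $2$-transitive group of degree $n$ if and only if $n\in\{6,28,276\}$, or $n$ is a prime power and $n-1$ is composite.
\end{corollary}

\begin{proof}
In (E1), $r$ divides $n-1$, so $n-1$ is composite. Conversely, if $n$ is a prime power and $n-1$ is composite, then $A\Gamma L_1(n)$ is of type (E1). This includes $n=64$.
\end{proof}

\noindent{\bf Remark.} For the groups (E2), the trichotomy fails even among symmetric cones. With the projections $\Pi_i$ from the proof of Theorem \ref{groups}, the invariant cone $\{x:\sum x_i\Pi_i\succeq0\}$ is a copy of a real semidefinite cone of order $3$, $7$, or $23$, or of the complex semidefinite cone of order $8$. Its Lyapunov rank is $9$, $49$, $529$, or $127$, respectively.

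\section{Spectral cones induced by permutation invariant proper cones}

Let $V$ be a Euclidean Jordan algebra of rank $n\geq3$, not necessarily simple, with unit $e$ and symmetric cone $V_+$. The Lyapunov rank does not depend on the inner product, so we use $\ip xy=\tr(x\circ y)$. Jordan frames are then orthonormal. If $Q$ is a permutation invariant proper cone in $\Rn$, then $\lambda^{-1}(Q)$ is a proper cone in $V$, and every proper spectral cone arises in this way \cite{jeong-gowda-spectral}.

Let $\Der(V)$ be the space of derivations of $V$. It is the Lie algebra of the group of algebra automorphisms, and its elements are skew-symmetric and vanish at $e$. Writing $L_b(x):=b\circ x$, we have \cite{faraut-koranyi,gowda-tao}
\begin{equation}\label{structure}
\LL(V_+)=\{L_b:b\in V\}\oplus\Der(V).
\end{equation}
We also use the standard fact that two orthogonal elements of $V_+$ are diagonal in a common Jordan frame.

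Part (b) of the next theorem is due to Jeong and Gowda. We include it so that the list is complete.

\begin{theorem}\label{spectral}
Let $Q$ be a permutation invariant proper cone in $\Rn$, and let $K=\lambda^{-1}(Q)$. Then exactly one of the following holds:
\begin{itemize}
\item[(a)] $\beta(Q)=1$, $\LL(K)=\R I\oplus\Der(V)$, and $\beta(K)=1+\dim\Der(V)$;
\item[(b)] $Q$ is isomorphic to $\Rnp$, $K$ is isomorphic to $V_+$, and $\beta(K)=\dim V+\dim\Der(V)$;
\item[(c)] $Q$ is circular, $K$ is isomorphic to a Lorentz cone, and $\beta(K)=1+\binom{\dim V}{2}$.
\end{itemize}
\end{theorem}

\begin{proof}
We consider the three cases of Corollary \ref{trichotomy}. If $Q$ is isomorphic to $\Rnp$, then $K$ is isomorphic to $V_+$ by \cite[Proposition 5.1]{jeong-gowda}, and \eqref{structure} gives its rank. If $\pm Q$ is the cone \eqref{circular}, then
\[
\pm K=\Big\{x\in V:\ \tr(x)\geq\gamma\,\big\|x-\tfrac1n\tr(x)e\big\|\Big\},
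\]
which is isomorphic to a Lorentz cone.

Now let $\beta(Q)=1$. Algebra automorphisms preserve eigenvalues, so $\R I\oplus\Der(V)\subseteq\LL(K)$. For the reverse inclusion, take $L\in\LL(K)$ and a Jordan frame $\{e_1,\ldots,e_n\}$.

We first check that $\sum v_ie_i\in K^*$ for every $v\in Q^*$. Any element of $K$ has the form $\sum y_jf_j$, where $y\in Q$ and $\{f_1,\ldots,f_n\}$ is a Jordan frame. The matrix $T=[\ip{e_i}{f_j}]$ is doubly stochastic. By Birkhoff's theorem, it is a convex combination of permutation matrices, so $Ty\in Q$. Therefore
\[
\Big\langle\sum_jy_jf_j,\ \sum_iv_ie_i\Big\rangle=\ip{Ty}{v}\geq0.
\]

If $u\in Q$ and $v\in Q^*$ are orthogonal, then so are $\sum u_je_j\in K$ and $\sum v_ie_i\in K^*$. Hence
\[
\sum_{i,j}\ip{L(e_j)}{e_i}\,u_jv_i=0.
\]
This says that the matrix $[\ip{L(e_j)}{e_i}]$ belongs to $\LL(Q)=\R I$. So this matrix is scalar for every Jordan frame.

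Since its off-diagonal entries vanish for every frame, $L$ is Lyapunov-like on $V_+$. By \eqref{structure}, $L=L_b+\Delta$ with $b\in V$ and $\Delta\in\Der(V)$. Choose a frame in which $b=\sum b_ie_i$. As $\Delta$ is skew-symmetric, $\ip{L(e_i)}{e_i}=b_i$. These numbers are all equal, so $b\in\R e$ and $L\in\R I\oplus\Der(V)$.
\end{proof}

The last corollary solves the second problem of \cite{jeong-gowda}, for polyhedral and nonpolyhedral cones alike.

\begin{corollary}
Let $Q$ be a permutation invariant proper cone with $\beta(Q)=1$, and let $K=\lambda^{-1}(Q)$. Then $K$ is not homogeneous, and so it is not isomorphic to any symmetric cone. Moreover, $\beta(K)\geq\dim V$ if and only if $\dim\Der(V)\geq\dim V-1$. For simple $V$ of rank $n\geq3$, this holds exactly when $V$ is not the algebra of real symmetric matrices.
\end{corollary}

\begin{proof}
One of $\pm e$ is an interior point of $K$. Since $\LL(K)e=\R e$, its orbit under $\Aut(K)$ has dimension $1$. So $K$ is not homogeneous. The criterion follows from Theorem \ref{spectral}(a).

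The simple algebras of rank $n\geq3$ consist of the Hermitian matrices over $\R$, $\C$, the quaternions $\mathbb H$, or, for $n=3$, the octonions $\mathbb O$. Their derivation algebras are $\mathfrak{so}(n)$, $\mathfrak{su}(n)$, $\mathfrak{sp}(n)$, and $\mathfrak f_4$ \cite{faraut-koranyi}. This gives
\[
\begin{array}{c|cccc}
&\R&\C&\mathbb H&\mathbb O\\ \hline
\dim V&n(n+1)/2&n^2&2n^2-n&27\\
\beta(K)&1+n(n-1)/2&n^2&2n^2+n+1&53
\end{array}
\]
and the last assertion follows by comparing the two rows.
\end{proof}

\end{document}
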